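# Sharp Detection Boundaries for Regression Specification Testing with Scarce and Shifted Auxiliary Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sang, Lin and Zhu (2026) showed that a spectral regularized kernel test detects regression misspecification at the rate $n^{-4r/(4r+s)}$, where $r$ is the source exponent and the kernel eigenvalues decay as $k^{-1/s}$. They need $N\gg n^{2s/(4r+s)}\log n$ auxiliary covariates whose density ratio $w$ is bounded away from zero, and they leave optimality open for $r<s/4$. We allow every $N\ge0$ and replace the lower bound on $w$ by a bound on $\mathbb E w^{-\gamma}$. For $r\ge s/4$ the rate needs no auxiliary data. For $r<s/4$ it is attainable, in the worst case over kernels and designs, if and only if $\gamma\ge2-s$ and $N$ exceeds an explicit power of $n$. That power is $n^{2s/(4r+s)}$ exactly when $\gamma\ge2/s-1$. More generally, we determine the minimax detection boundary up to constants for all $r,s,N$ and all $\gamma\ge2-s$, and for every $\gamma\ge0$ when $r\ge s(3-s)/12$. The tests do not estimate $w$.

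## 1 Introduction

Unlabeled covariates can sharpen a kernel specification test, because they show which directions of the kernel should be reweighted. In applications their number is limited, and they may cover part of the population poorly. This paper quantifies the cost of both defects.

We observe $n$ independent copies of $(X,Y)$, with $X\sim P_X$ and $m(x)=\mathbb E(Y\mid X=x)$. We also observe $N$ auxiliary covariates from a distribution $P_0$ with density ratio $w=dP_0/dP_X$. Both distributions are unknown. Given a parametric family $g(\cdot,\theta)$ with least-squares parameter $\theta^\star$, put $f=m-g(\cdot,\theta^\star)$. The problem is to test
$$H_0:f=0\qquad\text{against}\qquad H_1(\Delta_n):\ f\in\mathcal F_{r,B},\ \ \|f\|_{L^2(P_X)}^2\ge\Delta_n,$$
where $\mathcal F_{r,B}$ is the bounded source ball of Section 2.1.

Sang, Lin and Zhu (2026), henceforth SLZ, introduced the spectral regularized moment restriction statistic for this problem. They build on the distribution tests of Balasubramanian et al. (2021) and Hagrass et al. (2024). Write
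$$\rho_0=n^{-4r/(4r+s)},\qquad N_0=n^{2s/(4r+s)}.$$
Their main result, Theorem 2, gives uniform consistency when $\Delta_n/\rho_0\to\infty$, provided that $0<\underline c\le w\le\bar c$ and $N/(N_0\log n)\to\infty$. Their lower bound matches this rate for $r\ge s/4$. They leave open both the case $r<s/4$ and the effect of weakening the bounds on $w$.

Recent analyses of regularized two-sample tests also give sufficient covariance sample sizes, again with logarithmic factors (Hagrass and Sriperumbudur, 2026; Li and Yuan, 2026). Like SLZ, they need the empirical operator to be comparable with its population version at the regularization scale. This comparison fails in the regimes studied here.

Unbounded density ratios have been treated for kernel estimation (Ma et al., 2023), and Hou and Xia (2026) study goodness-of-fit testing under covariate shift. In those works the labeled sample is the shifted one. The difficulty caused by an unknown design is known in high-dimensional linear models (Verzelen and Gassiat, 2018; Kong and Valiant, 2018).

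### 1.1 Contributions and Overview

• **Methodology.** We pool labeled and auxiliary covariates in the statistic of SLZ. In one regime we also remove observations of high leverage.

• **Upper bounds.** Theorem 2 gives a detection boundary for every $N$ and every moment order $\gamma$. Under the assumptions of SLZ, the test keeps its normal calibration (Theorem 1). It then attains $\rho_0$ with $N\gtrsim N_0$ if $r<s/4$, and with $N=0$ if $r\ge s/4$.

• **Lower bounds.** Theorem 3 gives matching bounds for all tests. Corollary 1 turns the sufficient conditions of SLZ into necessary and sufficient ones, with transitions at $\gamma=2-s$ and $\gamma=2/s-1$.

Section 2 constructs the statistic, Section 3 states the results, and Section 4 lists what remains open. Appendices A–C contain the proofs.

### 1.2 Notation

We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_X)$, and $\|\cdot\|_\infty$ for the essential supremum. For operators, $\|\cdot\|$ and $\|\cdot\|_{HS}$ are the operator and Hilbert–Schmidt norms. We use $\vee$ and $\wedge$ for maximum and minimum, and set $1/0=\infty$. Limits are taken as $n\to\infty$, with $N=N_n\ge0$ arbitrary. Constants in $\lesssim$ and $\asymp$ do not depend on $n$ or $N$. These constants, and the symbols $O_p$ and $o_p$, are uniform over the models considered.

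## 2 Pooled Kernel Statistics with Auxiliary Covariates

### 2.1 Kernel Operators and Source Conditions

Let $K$ be a bounded continuous positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H_K$, and put $K_x=K(x,\cdot)$. Let $\mathcal L$ be its integral operator on $L^2(P_X)$.

**Assumption 1 (Kernel regularity).** The operator $\mathcal L$ is injective. It has an orthonormal eigenbasis $(\phi_k)$ with $\sup_k\|\phi_k\|_\infty<\infty$ and eigenvalues $\sigma_k\asymp k^{-1/s}$, where $0<s<1$.

This is Assumption 5 of SLZ. As there, for $r,B>0$,
$$\mathcal F_{r,B}=\{f=\mathcal L^ru:\ \|u\|_2\le1,\ \|f\|_\infty\le B\}.$$

### 2.2 Test Statistics with Auxiliary Data

**Assumption 2 (Auxiliary covariates).** The points $X_{01},\dots,X_{0N}$ are i.i.d. from $P_0\ll P_X$ and independent of the labeled sample. For some $\gamma\ge0$,
$$w\le\bar c,\qquad \int w^{-\gamma}\,dP_X\le\bar c.$$

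For $\gamma=0$ the second condition is void, and $w$ may vanish on a set of positive probability. The two-sided bound of SLZ implies Assumption 2 for every $\gamma$.

Put $\gamma_1=2-s$ and $\gamma_2=2/s-1$, so that $1<\gamma_1<\gamma_2$. For $r\ge s/4$ set $\rho=\rho_0$. For $r<s/4$ set
$$\rho=\begin{cases}\rho_0\vee\rho_1,&\gamma\ge\gamma_2,\\ \rho_0\vee(\rho_1\wedge\rho_2),&\gamma_1\le\gamma<\gamma_2,\\ \rho_1\vee\rho_3,&\gamma<\gamma_1,\end{cases}\tag{2.1}$$
where
$$\rho_1=\Big\{n^{-1-2/s}\big(1+N/n\big)^{-(\gamma\wedge\gamma_2)}\Big\}^{\frac r{2r+1}},\qquad \rho_2=\big(n^{2}N^{\gamma_2}\big)^{-\frac1{1+1/r+\gamma_2/\gamma}},\qquad \rho_3=n^{-\frac{2r(2+s-\gamma)}{s(2+4r-\gamma)}}.$$
The regularization parameter is $\lambda=\rho^{1/(2r)}$.

Assume $n=2n'$, dropping one observation if necessary. Compute the estimator $\hat\theta$ from the first $n'$ pairs. For $0\le j\le N$ define
$$\hat L_j=\frac1{n'}\sum_{i\le n'}K_{X_i}\otimes K_{X_i}+\frac1N\sum_{l\le j}K_{X_{0l}}\otimes K_{X_{0l}},\qquad K_j(x,y)=\lambda\big\langle K_x,(\hat L_j+\lambda I)^{-1}K_y\big\rangle_K .$$
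The second sum is absent if $N=0$. For a set $S$ specified below, let
$$A(x,y)=\lambda^{-1}K_N(x,y)1_S(x)1_S(y).$$
With residuals $\hat e_i=Y_i-g(X_i,\hat\theta)$ and sums over the second half of the sample, put
$$\hat\eta=\frac{\sum_{i\ne j}A(X_i,X_j)\hat e_i\hat e_j}{n'(n'-1)},\qquad \hat v^2=\frac{\sum_{i\ne j}A^2(X_i,X_j)\hat e_i^2\hat e_j^2}{n'(n'-1)}.$$

The set $S$ is the whole space except in the *trimmed case*, defined by $r<s/4$, $\gamma_1\le\gamma<\gamma_2$ and $\rho_2<\rho_1$. In that case we first discard surplus points, replacing $N$ by the largest multiple of three not exceeding $N\wedge N_0\rho_0^{1/\gamma_2-1/\gamma}$. The inequality $\rho_2<\rho_1$ forces $N\to\infty$, so $\rho\asymp\rho_2$ for the new $N$. We then set
$$w_0=\rho^{1/\gamma},\quad t_0=(Nw_0)^{-1/s},\quad \kappa=C_*t_0^{1-s},\quad S=\{x:K_{2N/3}(x,x)\le\kappa\},\tag{2.2}$$
where $C_*$ is a sufficiently large constant.

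## 3 Test Calibration and Detection Properties

**Assumption 3 (Conditional noise moments).** For $e=Y-m(X)$, we have $0<c_e\le\mathbb E(e^2\mid X)\le C_e$ and $\mathbb E(e^4\mid X)\le C_e^2$.

**Assumption 4 (Parametric fit).** $\|g(\cdot,\hat\theta)-g(\cdot,\theta^\star)\|_2=O_p(n^{-1/2})$.

Assumption 3 is that of SLZ. Assumption 4 follows from their Assumptions 2(i), 4 and 6. A *model class* is any collection of laws of $(X,Y,X_{01})$ with $f\in\mathcal F_{r,B}$ on which Assumptions 1–4 hold uniformly. The kernel is fixed within a class, while $P_X$ and $P_0$ may vary. A test $T$ has *level $\alpha$* if $\limsup_n\sup_{H_0}\mathbb P(T=1)\le\alpha$.

### 3.1 Null Distribution and Test Calibration

**Theorem 1.** Fix a model class and $0<\alpha<1$.

(i) Under $H_0$, $\hat\eta=O_p(\rho)$. Hence $T=1\{\hat\eta>C_\alpha\rho\}$ has level $\alpha$, for a constant $C_\alpha$ depending only on $\alpha$ and the class.

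(ii) Suppose also that $w\ge\underline c>0$, and construct the statistic with $\gamma=\gamma_2$. Then $n'\hat\eta/(\sqrt2\,\hat v)$ converges in law to $N(0,1)$, uniformly under $H_0$. Hence $T'=1\{n'\hat\eta>\sqrt2\,z_{1-\alpha}\hat v\}$ has level $\alpha$, where $z_{1-\alpha}$ is the standard normal quantile.

Neither part restricts $N$.

### 3.2 Detection Boundaries and Minimax Analysis

**Theorem 2.** On every model class, if $\Delta_n/\rho\to\infty$, then
$$\sup_{H_1(\Delta_n)}\mathbb P(T=0)\to0.$$
The same holds for $T'$ in the setting of Theorem 1(ii).

For $r\ge s/4$, Theorem 3 of SLZ shows that $\rho_0$ is optimal, even for a known design and standard Gaussian noise. The next theorem treats the remaining range.

**Theorem 3.** For each $0<s<1$ there is a continuous kernel on $[0,1]$ with the following property. For all $0<r<s/4$, $B>0$ and $\gamma\ge0$, there is a model class with $g(x,\theta)=\theta$ on which every level-$\alpha$ test $T_n$ satisfies
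$$\liminf_{n\to\infty}\ \sup_{H_1(\Delta_n)}\mathbb P(T_n=0)\ge1-\alpha\tag{3.1}$$
in each of the following cases.

(i) $\Delta_n=o(\rho)$, and either $\gamma\ge\gamma_1$ or $r\ge s(3-s)/12$.

(ii) $\gamma<\gamma_1$ and $\Delta_n\le\rho_0n^{c}$, where $c=c(r,s,\gamma)>0$ and $N$ is arbitrary.

For $\gamma\ge\gamma_2$, part (i) holds already among models with $P_0=P_X$.

Solving $\rho\lesssim\rho_0$ for $N$ gives the following characterization.

**Corollary 1.** Let $r<s/4$. The boundary $\rho_0$ is attainable on every model class if and only if $\gamma\ge2-s$ and $N\gtrsim N^*$, where
$$N^*=\begin{cases}N_0,&\gamma\ge2/s-1,\\[1mm] \min\big\{n(N_0/n)^{\gamma_2/\gamma},\ N_0\,\rho_0^{1/\gamma_2-1/\gamma}\big\},&2-s\le\gamma<2/s-1.\end{cases}$$

For example, take $s=1/2$ and $r=1/16$. The minimax boundary without auxiliary data is $n^{-5/18}$, while $\rho_0=n^{-1/3}$. Reaching $\rho_0$ takes order $n^{4/3}$ auxiliary points if $\gamma\ge3$, and order $n^{25/18}$ if $\gamma=2$. If $\gamma<3/2$, no number suffices.

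**Remark 1.** For $r<s/4$, SLZ prove the lower bound $n^{-1/2}$ with known noise variance one. That bound is sharp in their experiment, because the mean squared residual equals $1+\|f\|_2^2+O_p(n^{-1/2})$. Under Assumption 3 the variance is unknown, and Theorem 3 shows that $\rho_0$ cannot then be improved in general.

## 4 Concluding Remarks

Three questions remain. First, when both $\gamma<2-s$ and $r<s(3-s)/12$, we have shown that $\rho_0$ is unattainable but have not identified the exact boundary. Second, the lower bound uses a specially constructed kernel, and particular kernels may need fewer auxiliary points. Third, as in SLZ, the tuning uses $r$ and $s$. Here it also uses $\gamma$, and the test $T$ uses constants of the class. We have not studied adaptation to these quantities.

## Appendix A. Error Analysis

Let $\mathcal D$ consist of the auxiliary sample and the first half of the labeled sample. Let $\mathcal A$ and $\mathcal K_j$ be the integral operators of $A$ and $K_j$ on $L^2(P_X)$. Put
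$$v=\|\mathcal A\|_{HS},\qquad\eta=\langle f,\mathcal Af\rangle,\qquad d=g(\cdot,\hat\theta)-g(\cdot,\theta^\star),\qquad U(a,b)=\frac{\sum_{i\ne j}A(X_i,X_j)a_ib_j}{n'(n'-1)}.$$

**Lemma 1.** $\hat\eta=\eta+O_p\{v/n+(v\eta/n)^{1/2}\}$.

*Proof.* We have $\hat\eta=U(e+f,e+f)-2U(d,e+f)+U(d,d)$. Condition on $\mathcal D$, and note that $\mathbb E\{(e+f)^2\mid X\}\le C_e+B^2$.

By Hoeffding's variance formula, the first term has mean $\eta$ and variance $\lesssim\|\mathcal Af\|_2^2/n+v^2/n^2$. The average $(n'-1)^{-1}\sum_{j\ne i}A(X_i,X_j)(e+f)_j$ has second moment $\lesssim\|\mathcal Af\|_2^2+v^2/n$. Cauchy–Schwarz therefore gives
$$\mathbb E|U(d,e+f)|\lesssim\|d\|_2\big(\|\mathcal Af\|_2+v/\sqrt n\big),\qquad \mathbb E|U(d,d)|\le v\|d\|_2^2.$$
Now use $\|\mathcal Af\|_2^2\le v\eta$ and Assumption 4. ∎

The next lemma replaces operator concentration. It counts the directions that the covariates have failed to regularize. Let $\mathcal N_j(t)$ be the number of eigenvalues of $\mathcal K_j$ exceeding $t$.

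**Lemma 2.** For every fixed $J\ge1$, all $t>0$ and all $N/3\le j\le N$,
$$\mathbb E\,\mathcal N_j(t)\lesssim t^{-s}\int(1+q_t)^{-J}dP_X,\qquad q_t(x)=\Big(\frac t\lambda\wedge nt^s\Big)+w(x)\Big(\frac t\lambda\wedge Nt^s\Big).$$

*Proof.* By the min–max principle, $\mathcal N_j(t)$ is the largest dimension of a subspace of $\mathcal H_K$ whose nonzero elements satisfy
$$\|h\|_2^2>t\|h\|_K^2+(t/\lambda)\langle h,\hat L_jh\rangle_K.\tag{A.1}$$
Almost surely, every sampled $K_x$ lies in the closed span of the $\phi_k$. Hence $\mathcal N_j(t)$ is the increasing limit of the same dimension computed within $\operatorname{span}(\phi_1,\dots,\phi_{k_0})$. It suffices to bound the latter uniformly in $k_0$.

Let $\varsigma=(1+s)/2$ and $c_k=1\wedge(\sigma_k/t)^\varsigma$. Define
$$z_x=\big(\sqrt{c_k}\,\phi_k(x)\big)_{k\le k_0},\qquad\Gamma=\operatorname{diag}(tc_k/\sigma_k).$$
Since $\varsigma>s$, we have $|z_x|^2\le C_1t^{-s}$. Also $c_k\ge(1+\Gamma_{kk})^{-\varsigma/(1-\varsigma)}$. For $h(x)=u^\top z_x$ we have $\|h\|_2^2\le|u|^2$ and $t\|h\|_K^2=u^\top\Gamma u$.

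Give each labeled point in $\hat L_j$ the weight $\omega=\{t/(n'\lambda)\}\wedge(t^s/C_1)$. Give each auxiliary point the same expression with $N$ in place of $n'$. Then (A.1) implies $u^\top(\Gamma+\sum\omega zz^\top)u<|u|^2$. The dimension is therefore at most $\mathrm e\operatorname{Tr}\exp(-\Gamma-\sum\omega zz^\top)$.

For independent random symmetric matrices, Tropp (2012, Lemma 3.4) gives
$$\mathbb E\operatorname{Tr}\exp\Big(\sum M_l\Big)\le\operatorname{Tr}\exp\Big(\sum\log\mathbb E\,\mathrm e^{M_l}\Big).$$
As $\omega|z|^2\le1$, we have $\log\mathbb E\,\mathrm e^{-\omega zz^\top}\preceq-\frac12\omega\,\mathbb Ezz^\top$. Thus, for some $c>0$, the expected dimension is at most $\mathrm e\operatorname{Tr}\mathrm e^{-H}$, where $H=\Gamma+c\int q_tz_xz_x^\top dP_X$.

Let $u$ be a unit eigenvector of $H$. Put $b=u^\top\Gamma u$ and $a=\int(u^\top z_x)^2dP_X=\sum c_ku_k^2$. Let $\bar q$ be the mean of $q_t$ under the probability measure $a^{-1}(u^\top z_x)^2dP_X$. The eigenvalue of $u$ is $b+ca\bar q$. Jensen's inequality gives $(1+b)^{-\varsigma/(1-\varsigma)}\le a\le1$, so $\mathrm e^{-b}\lesssim a^{J+1}$. Using Jensen's inequality again in the last step,
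$$\mathrm e^{-b-ca\bar q}\lesssim\mathrm e^{-b}a^{-J}(1+\bar q)^{-J}\lesssim a(1+\bar q)^{-J}\le\int(1+q_t)^{-J}(u^\top z_x)^2dP_X.$$
Sum over an eigenbasis and use $|z_x|^2\le C_1t^{-s}$. ∎

Define
$$\ell(x)=\min\Big\{\lambda\vee n^{-1/s},\ \ \frac{\lambda}{w(x)}\vee\big(Nw(x)\big)^{-1/s}\Big\}.$$
For $t\ge\ell(x)$ we have $q_t(x)\ge\{t/\ell(x)\}^s$. So for each fixed $\tau\ge2$, Lemma 2 with $J>\tau/s$ gives
$$\mathbb E\operatorname{Tr}\mathcal K_N^\tau=\int_0^\infty\tau t^{\tau-1}\mathbb E\,\mathcal N_N(t)\,dt\lesssim\int\ell^{\tau-s}dP_X.\tag{A.2}$$

**Proposition 1.** (i) $\mathbb Ev^2\lesssim n^2\rho^2$ and $\mathbb EP_X(S^c)\lesssim\rho$.

(ii) If $\Delta_n/\rho\to\infty$, then $\|f\|_2^2/\eta=O_p(1)$ on $H_1(\Delta_n)$.

*Proof.* (i) The trimmed case is Lemma 3 in Appendix C. In all other cases $v^2=\lambda^{-2}\operatorname{Tr}\mathcal K_N^2$, so by (A.2) we must show $\int\ell^{2-s}dP_X\lesssim n^2\rho^2\lambda^2$.

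If $r\ge s/4$, then $\ell\le\lambda$ and $n^2\rho^2=\lambda^{-s}$, which suffices.

If $r<s/4$, then (2.1) gives $\rho\le n^{-2r/s}$, that is, $\lambda\le n^{-1/s}$. With $a=\gamma\wedge\gamma_1$ and $b=\gamma\wedge\gamma_2$,
$$\ell^{2-s}\le n^{-\gamma_2}\Big[(\lambda n^{1/s}/w)^a+\min\big\{1,(n/(Nw))^b\big\}\Big].$$
Assumption 2 yields
$$\int\ell^{2-s}dP_X\lesssim n^{-\gamma_2}(\lambda n^{1/s})^a+n^{-\gamma_2}(1+N/n)^{-b}.$$
The second term is at most $n^2\rho^{2+1/r}=n^2\rho^2\lambda^2$ precisely when $\rho\ge\rho_1$. The same bound for the first term is equivalent to $\rho\ge\rho_0$ if $\gamma\ge\gamma_1$, and to $\rho\ge\rho_3$ otherwise. Outside the trimmed case, these inequalities hold by (2.1).

(ii) Let $h=\sum_{\sigma_k\ge\lambda}\langle f,\phi_k\rangle\phi_k$. The source condition gives $\|h\|_2^2\ge\|f\|_2^2-\rho$, and $\lambda\|h\|_K^2\le\|h\|_2^2$. Cauchy–Schwarz in $\mathcal H_K$ gives
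$$\eta\ge\frac{\big(\int_Sfh\,dP_X\big)^2}{\langle h,(\hat L_N+\lambda I)h\rangle_K}.$$
The denominator has mean at most $(2+\bar c)\|h\|_2^2$. By part (i),
$$\int_Sfh\,dP_X\ge\|h\|_2^2-BP_X(S^c)^{1/2}\|h\|_2=\{1-o_p(1)\}\|h\|_2^2.$$
Markov's inequality for the denominator completes the proof. ∎

## Appendix B. Proof of the Main Results

### B.1 Proof of Theorem 1

Part (i) follows from Lemma 1 with $\eta=0$ and Proposition 1(i).

For part (ii), put $t_1=\lambda\vee(n+N)^{-1/s}$ and $k=t_1^{-s}$. Then $n^c\le k\le N_0\le n^{2-c}$ for some $c>0$. The studentized statistic is scale invariant, so we replace $A$ by $G=K_N/t_1$ in $U$ and $\hat v$. Let $\mathcal G$ be the operator of $G$, and put $Q=1+\|\mathcal G\|$ and $V=\|\mathcal G\|_{HS}^2$.

*Part 1. Bounds on the kernel.* Since $w\ge\underline c$, we have $\ell\lesssim t_1$. So (A.2) gives $Q=O_p(k^{1/\tau})$ for every $\tau\ge2$. Inequality (C.1) with $t=t_1$ gives $G(x,x)\lesssim kQ$. Hence, almost everywhere,
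$$|G(x,y)|\lesssim kQ,\qquad\int G^2(x,y)\,dP_X(y)\lesssim kQ^2.\tag{B.1}$$

Next, $k/V=O_p(1)$. If $k=n+N$, then $\mathcal L-\mathcal K_N$ has rank at most $k$. The first $k$ eigenvalues of $\mathcal K_N$ are then at least $\sigma_{2k}\gtrsim t_1$. Otherwise $t_1=\lambda$, and Cauchy–Schwarz gives $\langle\phi_i,\mathcal G\phi_i\rangle\ge1/b_i$, where $b_i=\langle\phi_i,(\hat L_N+\lambda I)\phi_i\rangle_K$. For $i\le k$ we have $\mathbb Eb_i\lesssim1$. By convexity $V\ge\lfloor k\rfloor/\bar b^2$, where the average $\bar b$ of these $b_i$ is $O_p(1)$.

Taking $\tau$ large, we conclude that $\Xi:=Q^2(1+k/n)^2=o_p(V)$.

*Part 2. Asymptotic normality.* Condition on $\mathcal D$. Put $H_{ij}=G(X_i,X_j)e_ie_j$ and $\sigma^2=\mathbb EH_{12}^2\asymp V$. By de Jong (1987, Proposition 3.2), $n'U(e,e)/(\sqrt2\sigma)$ is asymptotically standard normal if
$$\mathbb EH_{12}H_{23}H_{34}H_{41}+n^{-1}\mathbb EH_{12}^2H_{13}^2+n^{-2}\mathbb EH_{12}^4=o(\sigma^4).\tag{B.2}$$
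The first term is $\lesssim\operatorname{Tr}\mathcal G^4\le Q^2V$. By (B.1), the other two are $\lesssim kQ^2V/n$ and $\lesssim k^2Q^2V/n^2$. The sum is $\lesssim\Xi V=o_p(\sigma^4)$. Passing to almost surely convergent subsequences gives the normal limit along any sequence of null models.

For the parametric error, (B.1) gives
$$\mathbb EU^2(d,e)\lesssim n^{-1}Q^2(1+k/n)\|d\|_2^2,\qquad\mathbb E|U(d,d)|\lesssim Q(1+k/n)\|d\|_2^2.$$
The second bound uses $|\sum_{i\ne j}G_{ij}d_id_j|\le\sum_{i,j}G_{ij}d_id_j+\sum_iG_{ii}d_i^2$. Both $nU(d,e)$ and $nU(d,d)$ are therefore $O_p(\Xi^{1/2})=o_p(\sigma)$.

*Part 3. Variance estimation.* Let $\tilde v$ be $\hat v$ with $e+f$ in place of $\hat e$. By Minkowski's inequality and (B.1), under either hypothesis,
$$\mathbb E\{(\hat v-\tilde v)^2\mid\mathcal D\}\lesssim kQ^2\|d\|_2^2+k^2Q^2\|d\|_2^4=o_p(V).\tag{B.3}$$
Under $H_0$, $\tilde v^2$ has conditional mean $\sigma^2$. Its conditional variance is bounded by a multiple of the last two terms in (B.2). Hence $\hat v/\sigma\to1$ in probability, and Slutsky's lemma finishes the proof. ∎

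### B.2 Proof of Theorem 2

By Proposition 1, $v/n=O_p(\rho)$ and $\eta/\rho\to\infty$ in probability, uniformly on $H_1(\Delta_n)$. Lemma 1 then gives $\hat\eta/\rho\to\infty$ in the same sense. This proves the claim for $T$.

For $T'$, combine (B.3) with $\mathbb E(\tilde v^2\mid\mathcal D)\lesssim V$. On the original scale this gives $\hat v=O_p(v)$, so the critical value for $\hat\eta$ is $O_p(\rho)$. ∎

### B.3 Proof of Theorem 3

We first define the kernel. Let $j$ range over $\{2,4,8,\dots\}$, and let $\mathbb H=\bigoplus_j(\mathbb R^{j+1}\oplus\mathbb C^j)$, viewed as a real Hilbert space. The set
$$\mathcal Z=\{z\in\mathbb H:\ |z_j|^2\le8j^{1-1/s}\text{ for all }j\}$$
is convex and compact. By the Hahn–Mazurkiewicz theorem there is a continuous surjection $\Phi:[0,1]\to\mathcal Z$. Set $K(x,y)=\langle\Phi(x),\Phi(y)\rangle_{\mathbb H}$.

The map $z\mapsto\min\Phi^{-1}(z)$ is lower semicontinuous, hence Borel. We may therefore specify a covariate $X$ by specifying $Z=\Phi(X)\in\mathcal Z$.

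The model class consists of all laws with $g(x,\theta)=\theta$ and $f\in\mathcal F_{r,B}$ that satisfy Assumptions 1–3 with the constants obtained in Steps 1 and 2 below. The sample mean satisfies Assumption 4 on this class.

**Proposition 2.** Let $r<s/4$. Suppose that for each large $n$ there are $\delta\ge\rho_0$, $k\ge n$ and $p\in(0,1]$ with
$$\delta^{2+1/r}\le p\,n^{-2}k^{-\gamma_2}.\tag{B.4}$$
Put $\varepsilon=k^{1/s}\delta^{1/(2r)}$, and suppose that one of the following holds:

(I) $\delta\le p\le w_0^\gamma$ and $Nw_0\le k$, for some $w_0\in(0,1]$;

(II) $\delta\le p\varepsilon$ and $p\le\varepsilon^\gamma$.

Then (3.1) holds whenever $\Delta_n=o(\delta)$.

In the construction, covariates are edges of a sparse graph with hidden vertex phases. This model is borrowed from synchronization problems (Singer, 2011; Abbe et al., 2014). In case (I), there are too few auxiliary edges to reveal the phases. In case (II), their distribution does not depend on the phases at all.

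*Proof.* Condition (B.4) is equivalent to each of
$$n^2\delta^2\varepsilon^2\le pk,\qquad\varepsilon^{2-s}\le p(\rho_0/\delta)^{2+s/(2r)}.\tag{B.5}$$
In particular $\varepsilon\le1$. Also $\delta\to0$ and $pk\ge\delta n\ge\sqrt n$.

Fix a large constant $L$. We adjust the parameters as follows.

- Replace $k$ by the least power of two that is at least $Lk$.
- Let $M\ge k$ be the least power of two that is at least $L\delta^{-s/(2r)}$.
- Replace $\varepsilon$ by $(k/M)^{1/s}$, which changes it by a factor of at most $2^{1/s}$.
- Replace $p$ by $(4\cdot2^{1/s})^{-\gamma}p/4$, and put $D=\lfloor pk\rfloor$.

Put $\Delta=c\delta$, where $c\le(2L)^{-2r/s}$ is a small constant. Let $\mu=p(n+Nw_0)$ in case (I), and $\mu=pn$ in case (II). For large $n$,
$$\Delta\le M^{-2r/s},\qquad\mu/D\le4/L,\qquad n^2\Delta^2\varepsilon^2/D\lesssim1/L.\tag{B.6}$$
In case (II) we also have $p\le(\varepsilon/4)^\gamma$. Implicit constants in this proof do not depend on $L$.

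*Step 1. Construct the signal and the shift.* Let $\mathbb G$ be the unit circle in case (I), and $\{\pm1,\pm\mathrm i\}$ in case (II). Let $W=(R,J_1,J_2,a,\xi)$ have independent components:

- $R$ is Bernoulli with mean $p$.
- $J_1,J_2$ are uniform on $\{1,\dots,D\}$, and $a$ is uniform on $\mathbb G$.
- In case (I), $\xi=\mathrm e^{\pm\mathrm i\vartheta}$ with equal probabilities, where $\cos\vartheta=1-\varepsilon$.
- In case (II), $\xi$ is uniform on $\mathbb G$ with probability $\varepsilon$, and equals one otherwise.

In both cases $\mathbb E\xi=1-\varepsilon$ and $\mathbb E|1-\xi|^2=2\varepsilon$. For phases $\zeta\in\mathbb G^D$ define
$$\mathbf V=(D/p)^{1/2}R\,a\,(\zeta_{J_1}\mathbf e_{J_1}-\xi\zeta_{J_2}\mathbf e_{J_2})\in\mathbb C^D\subset\mathbb C^k,$$
where the $\mathbf e_i$ are coordinate vectors. Note that $|\mathbf V|^2\le4k$.

Let $\omega=\mathrm e^{2\pi\mathrm i/D}$. In the orthonormal basis $D^{-1/2}(\zeta_i\omega^{-il})_{i\le D}$, $0\le l<D$, the coordinates of $\mathbf V$ are
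$$F_l=p^{-1/2}R\,a\,(\omega^{J_1l}-\xi\omega^{J_2l}).$$
Since $\mathbb Ea=\mathbb Ea^2=0$, we have $\mathbb EF_l=\mathbb EF_lF_{l'}=0$. Averaging over $J_1,J_2$ gives $\mathbb EF_l\bar F_{l'}=0$ for $l\ne l'$. It also gives $\mathbb E|F_l|^2=2$ for $l\ne0$, while $\mathbb E|F_0|^2=2\varepsilon$. So the $2D$ real and imaginary parts are centered and orthogonal. Their variances are $1$ for $l\ne0$ and $\varepsilon$ for $l=0$. Set
$$f=(\Delta/\varepsilon)^{1/2}\operatorname{Re}F_0=bR\operatorname{Re}\{a(1-\xi)\},\qquad b^2=\Delta/(p\varepsilon).$$
Then $\|f\|_2^2=\Delta$. Moreover, $|F_0|^2/\varepsilon$ is at most $2/p$ in case (I) and $4/(p\varepsilon)$ in case (II). Both bounds are $\lesssim1/\delta$. Hence $|f|\le B\wedge\frac12$ for small $c$.

Take $Y\in\{\pm1\}$, with conditional mean $0$ under the null and $f$ under the alternative. Then $\theta^\star=0$, and Assumption 3 holds with $c_e=3/4$ and $C_e=2$.

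The auxiliary law tilts $W$ by a density $w$. On $\{R=1\}$, take $w=w_0$ in case (I). In case (II), take $w=\varepsilon/(4-3\varepsilon)$ if $\xi=1$, and $w=1$ otherwise. This makes $\xi$ uniform on $\mathbb G$ under $P_0(\cdot\mid R=1)$. On $\{R=0\}$, let $w$ be the normalizing constant, which lies in $[1,4/3]$. In both cases $w\le2$ and $\mathbb Ew^{-\gamma}\le2$. If $w_0=1$ in case (I), or $\varepsilon=1$ in case (II), then $w\equiv1$.

*Step 2. Complete the design.* Let $U_j\in\mathbb R^j$ have i.i.d. coordinates, uniform on $[-\sqrt3,\sqrt3]$, independent across $j$ and of $W$. Choose an orthonormal basis of bounded functions of $W$ that contains $1$ and the $2D$ normalized functions from Step 1. Multiply its elements by finite products of normalized Legendre polynomials in the coordinates of the $U_j$. The result is an orthonormal basis for functions of $(W,U)$. It contains those $2D$ functions and every coordinate of every $U_j$.

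List its other elements as $\chi^{(1)},\chi^{(2)},\dots$. Choose block indices $M<j_1<j_2<\cdots$ so that $j_i\ge\|\chi^{(i)}\|_\infty^2$ and $\chi^{(i)}$ involves only $W$ and blocks below $j_i$. Step 3 will require them to be larger still. Put $\chi_{j_i}=\chi^{(i)}$, and $\chi_j=0$ for other $j$. For orthogonal matrices $O_j$ of order $j+1$, define
$$Z_j=j^{-1/(2s)}\big(O_j(U_j,\chi_j),\ 1\{j=k\}\mathbf V\big).$$
Then $Z\in\mathcal Z$.

Along a suitable orthonormal system of $\mathbb H$, the coordinates of $Z$ are positive multiples of the elements of our basis. These elements are therefore functions of $X$, and they form a complete system of eigenfunctions of $\mathcal L$. The eigenvalues are the numbers $j^{-1/s}$, each with multiplicity between $j$ and $2j$. The two functions coming from $F_0$ have eigenvalue $\varepsilon k^{-1/s}=M^{-1/s}$. Thus $\mathcal L$ is injective and has the required decay, and $f\in\mathcal F_{r,B}$ by (B.6).

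To obtain a uniformly bounded eigenbasis, apply Lemma 4 within eigenspaces, using disjoint groups of coordinates.

- The functions with $l\ne0$ number at most $2pk$ and are bounded by $2/\sqrt p$. Give each $\lfloor1/(4p)\rfloor$ coordinates from the first half of $U_k$.
- The two normalized functions with $l=0$ are $O(\delta^{-1/2})$, and $M\ge\delta^{-2}$. Give each $M/4$ coordinates from the second half of $U_M$.
- Give $\chi^{(i)}$ all coordinates of $U_{j_i}$.

Assumption 1 follows, for large $n$, with constants depending only on $s$.

*Step 3. Choose the prior and remove the completion.* Under both hypotheses, draw $\zeta$ and the $O_j$ independently from Haar measure. After averaging over $O_j$, the law of the $n+N$ observed vectors $O_j(U_j,\chi_j)$ depends only on their Gram matrix. This matrix is $\Sigma_j+\boldsymbol\chi\boldsymbol\chi^\top$, where $\boldsymbol\chi$ lists the sampled values of $\chi_j$. Here $\Sigma_j$ is a sum of $j$ i.i.d. matrices $uu^\top$, with $u$ uniform on a cube in $\mathbb R^{n+N}$.

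The matrix $\Sigma_{n+N}$ has a density on the space of symmetric matrices, because $P\mapsto PP^\top$ is a submersion at invertible $P$. Prohorov's theorem (Bally and Caramellino, 2016, Theorem 2.2) states that standardized sums of i.i.d. square-integrable vectors converge to the Gaussian law in total variation whenever some partial sum has an absolutely continuous component. For fixed $n$ and $N$, bounded shifts therefore change the law of $\Sigma_j$ by $o(1)$ in total variation as $j\to\infty$.

Choose $j_i$ so large that this change is at most $2^{-i}/L$ for all possible values of $\boldsymbol\chi$. In any finite collection of blocks, replace the $\chi_j$ by zero one at a time, from the highest block downward. At each replacement the relevant $U_j$ enters no other remaining observation, so the bound applies conditionally on everything else. Letting the number of blocks grow, the total cost is at most $1/L$ under each hypothesis.

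After this replacement the $\mathbb R^{j+1}$ components carry no information. It suffices to consider a statistician who sees the responses, every $R$, and, when $R=1$,
$$(J_1,\ J_2,\ a\zeta_{J_1},\ a\xi\zeta_{J_2}).$$
In case (II), the last two entries of an auxiliary observation are uniform on $\mathbb G^2$ for every $\zeta$. The auxiliary sample can then be discarded.

*Step 4. Study the likelihood ratio.* Regard each remaining observation with $R=1$ as an edge $(J_1,J_2)$ on $D$ vertices. The expected number of edges is $\mu$. The probability of a cycle, counting loops and repeated edges, is at most $\sum_{j\ge1}(2\mu/D)^j\lesssim1/L$.

Condition on a graph that is a forest, and root each tree. Moving away from the root, each edge $\iota$ introduces two fresh uniform phases: its own $a_\iota$ and the phase of a new vertex. Hence the observed phases are uniform and independent of the root phases and of all the $\xi_\iota$. Given the observed phases,
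$$a_\iota=c_\iota\,\zeta_{\rm root}^{-1}\prod_{\iota'}\xi_{\iota'}^{\,n_{\iota\iota'}},\qquad|c_\iota|=1,\quad n_{\iota\iota'}\in\{0,\pm1\},$$
where $c_\iota$ is known and the product runs over the same tree.

For a set $E$ of labeled edges, let $m_E$ be the conditional mean of $\prod_{\iota\in E}f_\iota$ given the observed covariates. The conditional likelihood ratio of the responses is $\sum_Em_E\prod_{\iota\in E}Y_\iota$. Its second moment under the null is $\sum_Em_E^2$, and this sum factorizes over trees.

If $|E|=1$, averaging over the root phase gives $m_E=0$. Now let $E$ lie in one tree, with $|E|=q\ge2$. Expand each factor as
$$f_\iota=\tfrac b2\big\{a_\iota(1-\xi_\iota)+a_\iota^{-1}(1-\xi_\iota^{-1})\big\}.$$
For integers $|l|\le q$,
$$|\mathbb E\,\xi^l(1-\xi^{\pm1})|\le\varepsilon+|l|\,\mathbb E|1-\xi|^2\le3q\varepsilon.$$
Independence of the $\xi_\iota$ gives $|m_E|\le(3qb\varepsilon)^q$.

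Put $u=b^2\varepsilon^2=\Delta\varepsilon/p$. A tree with $\tau\ge2$ labeled edges contributes a factor of at most
$$1+\sum_{q=2}^\tau\binom\tau q(9q^2u)^q\le1+\sum_{q\ge2}(25\tau^2u)^q.$$
Let $\Lambda=u^2\sum\tau^4$, summed over such trees. If $\Lambda\le1/2500$, the second moment is at most $\mathrm e^{1250\Lambda}$. So for every value of $\Lambda$, the conditional total variation distance is at most $50\sqrt\Lambda$.

By Cayley's formula, $j$ given edges form a tree with probability at most $2^j(j+1)^{j-2}D^{1-j}$. The expected number of sets of $j$ edges containing two labeled ones is at most $(np)^2\mu^{j-2}/(j-2)!$. For $L\ge50$, (B.6) gives
$$\mathbb E\big(\Lambda1_{\rm forest}\big)\lesssim\frac{u^2(np)^2}D\sum_{j\ge2}j^4\Big(\frac{2\mathrm e\mu}D\Big)^{j-2}\lesssim\frac{n^2\Delta^2\varepsilon^2}D\lesssim\frac1L.$$

The null and alternative mixtures are thus within $O(L^{-1/2})$ in total variation. Since $\Delta_n\le\Delta$ for large $n$, the left side of (3.1) is at least $1-\alpha-O(L^{-1/2})$. Let $L\to\infty$. ∎

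*Proof of Theorem 3.* For part (i), apply Proposition 2 with $\delta=\rho$. We distinguish cases according to the term that attains the maximum in (2.1). Note that $N_0\ge n$, and that $\rho_3\ge\rho_0$ when $\gamma<\gamma_1$.

(a) *$\delta=\rho_0$.* Take $k=N_0$ and $p=1$. Then (B.4) is an equality, $\varepsilon=1$, and (II) holds.

(b) *$\gamma\ge\gamma_2$ and $\delta=\rho_1$.* Take $k=n+N$ and $p=w_0=1$. Then (B.4) is an equality and (I) holds. In both (a) and (b), $P_0=P_X$.

(c) *$\gamma_1\le\gamma<\gamma_2$ and $\delta=\rho_1\wedge\rho_2$.* Take $w_0=\{n/(n+N)\}\vee\delta^{1/\gamma}$, $p=w_0^\gamma$ and $k=n\vee Nw_0$. Then (I) holds. If $k=n$, (B.4) follows from $\delta\le\rho_1$. Otherwise $w_0=\delta^{1/\gamma}$, and (B.4) follows from $\delta\le\rho_2$.

(d) *$\gamma<\gamma_1$ and $\delta=\rho_1$.* Take $k=n$, $w_0=n/(n+N)$ and $p=w_0^\gamma$. Then (B.4) is an equality, so $p/\delta\ge n^{1+2/s}\rho_0^{1+1/r}$. This is at least one when $r\ge s(2-s)/8$, which follows from $r\ge s(3-s)/12$. So (I) holds.

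(e) *$\gamma<\gamma_1$ and $\delta=\rho_3$.* Take $k=n$, so that $\varepsilon=n^{-(s-4r)/\{s(2+4r-\gamma)\}}$, and take $p=\varepsilon^\gamma$. Then (B.4) is an equality. The condition $\delta\le p\varepsilon$ reads
$$(1+\gamma)(s-4r)\le2r(2+s-\gamma).$$
It is most restrictive at $\gamma=2-s$, where it becomes $r\ge s(3-s)/12$. So (II) holds.

For part (ii), take $\varepsilon=n^{-c'}$ and $p=\varepsilon^\gamma$. Define $\delta$ by equality in the second relation of (B.5), and put $k=\varepsilon^s\delta^{-s/(2r)}$. Since $\gamma<2-s$, the ratio $\delta/\rho_0$ is a positive power of $n$. As $c'\downarrow0$, the exponents of $\delta$ and $k$ tend to those of $\rho_0$ and $N_0$. The first limit is negative and the second exceeds one. Hence $\delta\le p\varepsilon$ and $k\ge n$ for small $c'$, and (II) holds for every $N$. ∎

## Appendix C. Additional Lemmas and Proofs

We first record a leverage bound. Assumption 1 and Cauchy–Schwarz give, for almost every $x$,
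$$h(x)^2\lesssim t^{-s}\big(\|h\|_2^2+t\|h\|_K^2\big),\qquad h\in\mathcal H_K,\ t>0.$$
The reproducing kernel norm of $K_j$ dominates $\|\cdot\|_K$, so the inequality also holds with that norm. Let $(\nu_i,\psi_i)$ be the eigenpairs of $\mathcal K_j$. Applying the inequality to partial sums of $h=\sum_i\nu_i(\nu_i+t)^{-1}\psi_i(x)\psi_i$ gives
$$\sum_i\frac{\nu_i}{\nu_i+t}\psi_i(x)^2\lesssim t^{-s}.\tag{C.1}$$
Also, $K_j(x,x)=\sum_i\nu_i\psi_i(x)^2$ for almost every $x$.

**Lemma 3.** In the trimmed case, $\mathbb EP_X(S^c)\lesssim\rho$ and $\mathbb Ev^2\lesssim n^2\rho^2$.

The proof adapts two known devices: the log-determinant potential of Gaussian process design (Srinivas et al., 2010), and the rank-one descent used to analyze randomly pivoted Cholesky (Chen et al., 2025).

*Proof.* Recall (2.2) and put $\Upsilon=\rho t_0^{2-s}$. Since $\rho\asymp\rho_2$, we have $\Upsilon\asymp n^2\rho^2\lambda^2$. Since $\rho\ge\rho_0$ and $\gamma\ge2-s$, we have $\lambda^{2-s}\lesssim\Upsilon\le(w_0t_0)^{2-s}$. Thus $\lambda\lesssim w_0t_0$ and $N\lambda\lesssim t_0^{1-s}$.

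*Step 1. The first third of the auxiliary sample.* Define
$$\Psi_j=\int_{t_0}^\infty\mathcal N_j(t)\frac{dt}t,\qquad\beta=\int_0^{t_0}2t\,\mathcal N_{N/3}(t)\,dt.$$
Use Lemma 2 with $J>\gamma\vee2$, together with $\int(1+zw)^{-J}dP_X\lesssim z^{-\gamma}$. For $t\ge t_0$ we have $q_t\gtrsim w/w_0$, so $\mathbb E\,\mathcal N_{N/3}(t)\lesssim\rho t^{-s}$. Hence $\mathbb E\Psi_{N/3}\lesssim\rho Nw_0$. Since $s\gamma<2-s\le\gamma$,
$$\mathbb E\beta\lesssim\int_0^{t_0}t^{1-s}\Big\{\int(1+wt/\lambda)^{-J}dP_X+(Nt^s)^{-\gamma}\Big\}dt\lesssim\lambda^{2-s}+\rho t_0^{2-s}\lesssim\Upsilon.$$

*Step 2. The trimmed mass.* For $x=X_{0,j+1}$, the Sherman–Morrison formula gives
$$K_{j+1}=K_j-\frac{K_j(\cdot,x)K_j(x,\cdot)}{N\lambda+K_j(x,x)}.\tag{C.2}$$
The rank-one determinant formula and (C.1) then give
$$\frac{\det(I+\mathcal K_{j+1}/t_0)}{\det(I+\mathcal K_j/t_0)}=\frac{N\lambda+t_0\sum_i\nu_i(\nu_i+t_0)^{-1}\psi_i(x)^2}{N\lambda+K_j(x,x)}\lesssim\frac{t_0^{1-s}}{K_j(x,x)}.$$
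Choose $C_*$ so that this ratio is at most $1/(2\mathrm e)$ whenever $K_j(x,x)>\kappa$.

We have $\log\det(I+\mathcal K_j/t_0)=\int_0^\infty\mathcal N_j(t)(t+t_0)^{-1}dt$, and $0\le\mathcal N_j-\mathcal N_{j+1}\le1$ by interlacing. The range $t\le t_0$ thus accounts for at most $\log2$ of the decrease in the log-determinant. So $\Psi_j$ never increases, and it drops by at least one whenever $K_j(x,x)>\kappa$.

For $j<2N/3$, the set $\{x:K_j(x,x)>\kappa\}$ contains $S^c$. Summing over $N/3\le j<2N/3$ gives $(N/3)\,\mathbb EP_0(S^c)\le\mathbb E\Psi_{N/3}$. Therefore
$$\mathbb EP_X(S^c)\le P_X(w<w_0)+\mathbb EP_0(S^c)/w_0\lesssim\rho.$$

*Step 3. The Hilbert–Schmidt norm.* For $j\ge2N/3$, let $\mathcal T_j$ be the operator with kernel $K_j(x,y)1_S(x)1_S(y)$. Now write $(\nu_i,\psi_i)$ for its positive eigenpairs, and put
$$y_j=\sum_i\nu_i^2,\qquad\Omega_j=\int w\sum_i\nu_i^3\psi_i^2\,dP_X.$$
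Since $\mathcal T_j\succeq\mathcal T_{j+1}\succeq0$, we have $y_j-y_{j+1}\ge\operatorname{Tr}\{(\mathcal T_j-\mathcal T_{j+1})\mathcal T_j\}$. By (C.2), the right side is at least $\sum_i\nu_i^3\psi_i(x)^2/(N\lambda+\kappa)$. This is also true for $x\notin S$, where the sum vanishes. Hence
$$\mathbb E(y_j-y_{j+1})\gtrsim\mathbb E\Omega_j/\kappa.\tag{C.3}$$

Next split $y_j=\int\sum_i\nu_i^2\psi_i^2\,dP_X$ into three parts.

- On $\{w<w_0\}$, use $\sum\nu_i^2\psi_i^2\le(\kappa\sum\nu_i^3\psi_i^2)^{1/2}$. As $\gamma>1$, we have $\int_{w<w_0}w^{-1}dP_X\lesssim\rho/w_0$. By Cauchy–Schwarz, this part is $\lesssim(\kappa\rho\,\Omega_j/w_0)^{1/2}$.
- On $\{w\ge w_0\}$, eigenvalues at most $t_0$ contribute at most $\beta$, because the eigenvalues of $\mathcal T_j$ are dominated by those of $\mathcal K_{N/3}$.
- There are at most $\beta/t_0^2$ larger eigenvalues. By Hölder's inequality, they contribute at most $(\beta/t_0^2)^{1/3}(\Omega_j/w_0)^{2/3}$ on $\{w\ge w_0\}$.

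Put $a_j=\mathbb Ey_j/\Upsilon$ and $z_j=\mathbb E\Omega_j/(w_0t_0\Upsilon)$. Taking expectations with Hölder's inequality, and using (C.3), we obtain
$$a_j\lesssim1+z_j^{2/3},\qquad a_j-a_{j+1}\gtrsim z_j/N.$$
The sequence $a_j$ is nonincreasing. Suppose $a_N$ exceeds a suitable constant. Then $a_j-a_{j+1}\ge ca_j^{3/2}/N$ for all $2N/3\le j<N$, and convexity gives $a_{j+1}^{-1/2}\ge a_j^{-1/2}+c/(2N)$. Summing gives $a_N\le(6/c)^2$. In either case $a_N\lesssim1$, so $\mathbb Ev^2=\lambda^{-2}\mathbb Ey_N\lesssim n^2\rho^2$. ∎

The last lemma is Olevskii's mixing device; see Ovsepian and Pełczyński (1975).

**Lemma 4.** Let $\varphi,u_1,\dots,u_q$ be orthonormal functions with $|u_i|\le\sqrt3$. Their span has an orthonormal basis bounded by $\{2/(q+1)\}^{1/2}\|\varphi\|_\infty+5$.

*Proof.* Choose $l$ with $2^l\le q+1<2^{l+1}$. Apply to $(\varphi,u_1,\dots,u_{2^l-1})$ the orthogonal matrix whose columns are the discrete Haar vectors, with the constant vector first. Leave the other $u_i$ unchanged. Each row of the matrix has first entry $2^{-l/2}$, and its other nonzero entries have moduli $2^{-1/2},\dots,2^{-l/2}$. These moduli sum to less than $1+\sqrt2$, and $\sqrt3(1+\sqrt2)<5$. ∎
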